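# How Far Can Rewriting Shrink the Tests? Query Minimization with Nulls and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under SQL's null semantics, containment of conjunctive queries can be tested on a family of databases that doubles with every *toggled* variable of the contained query (Sternbach and Cohen, 2026). The number of such variables depends on how the query is written.

We ask how hard it is to minimize this number over all equivalent queries, counting toggled variables against the original query. With at most one output variable, the problem is NP-complete. In general it is NEXPTIME-complete, already with two outputs over a fixed schema, and some queries of size polynomial in $n$ have no optimal rewriting of size $2^{o(n)}$. The same construction determines the complexity of classical minimization. Deciding whether a query is equivalent to one with at most $k$ relational atoms is $\Sigma_3^p$-complete, both for conjunctive queries with nulls and for conjunctive queries with order comparisons. Again, two outputs and a fixed schema suffice.

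## 1 Introduction

Over databases without nulls, containment and minimization of conjunctive queries (CQs) have a common solution. Chandra and Merlin [5] showed that one canonical database decides containment, and that deleting redundant atoms leads to a smallest equivalent query. Both decision problems are NP-complete.

With SQL nulls or order comparisons, containment becomes $\Pi_2^p$-complete [7, 9, 10], and the canonical database gives way to an exponential family. Sternbach and Cohen [13] recently reduced these families. For nulls, they test $q\subseteq_\perp q'$ on $2^{|V_t|}$ databases, where $V_t$ is a set of variables of $q$ that they call *toggled*.

The set $V_t$ is read off the text of $q$, while the verdict depends only on its meaning. We may therefore replace $q$ by any equivalent query before testing. The gain can be large. In Example 3.1 the family drops from $2^{n+1}$ databases to two, although no atom of the query is redundant.

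**Contributions.** Our question is: *how hard is it to find the rewriting with the smallest family?* We count toggled variables against $q$ itself, which gives the same count as any $q'$ with the same critical positions (Section 2). With at most one output, the problem is NP-complete (Section 3). With two outputs, an optimal rewriting can encode a coloring of an exponentially large graph, and the problem is NEXPTIME-complete. We also prove an unconditional trade-off between toggled variables and query size (Section 4). Finally, we apply the construction to the number of atoms, with nulls, comparisons, or both (Section 5).

| Queries | Fewest toggled variables | Fewest atoms |
|---|---|---|
| Nulls, at most one output | NP-complete | NP-complete |
| Nulls, two outputs or unrestricted | NEXPTIME-complete | $\Sigma_3^p$-complete |
| Comparisons, two outputs or unrestricted | not considered | $\Sigma_3^p$-complete |

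The body gives the constructions and the proof ideas. Appendix A contains the full proofs.

## 2 Formal Framework

**Databases and Queries.** We use the setting of [13]. Relations contain rationals and the null $\perp$, and a database without $\perp$ is *ordinary*. A query $q(\bar x)$ has a list of relational atoms, whose arguments are variables, and possibly comparisons ($<$, $\le$) among variables and constants. Every variable occurs in a relational atom. The variables of $\bar x$ are the *outputs*, and $|q|$ is the number of relational atoms.

A *join variable* has at least two occurrences in the relational atoms, and $\mathsf{njoin}(q)$ is the set of the other variables. A satisfying valuation maps the atoms to tuples, makes the comparisons true, and gives non-null values to all join variables and compared variables. The result is the set of output tuples, which may contain $\perp$.

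As in SQL, an atom may be listed twice, and then it counts twice. We write $M(y,v),M(y,v)$ to force $v$ to be non-null. In our lower bounds, $M(y,v),M(y',v)$ with a fresh $y'$ would serve equally well.

The class $\mathsf{CQ}^{\perp}$ has no comparisons and is evaluated over databases with nulls. We write $\subseteq_\perp$ and $\equiv_\perp$ for its containment and equivalence. The class $\mathsf{CQ}^{\mathsf{cmp}}$ allows comparisons and is evaluated over ordinary databases, and its subclass $\mathsf{CQ}^{\mathsf{vc}}$ only compares variables with constants. The class $\mathsf{CQ}^{\mathsf{cmp},\perp}$ has both comparisons and nulls. Until Section 5, all queries are in $\mathsf{CQ}^\perp$.

**Witnesses.** A *homomorphism* $f\colon q'\to q$ is a map on variables that sends relational atoms to relational atoms. It need not respect the outputs. A *null set* of $q$ is a set $N\subseteq\mathsf{njoin}(q)$. We call $f$ an *$N$-witness* if:

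- it maps no join variable of $q'$ into $N$; and
- for each output position $i$, we have $f(x'_i)\in N$ if $x_i\in N$, and $f(x'_i)=x_i$ otherwise.

**Theorem 2.1** ([7], in the form used in [13]). *We have $q\subseteq_\perp q'$ if and only if every null set $N$ of $q$ has an $N$-witness $q'\to q$.*

**Toggled Variables.** A *position* is a column of a relation. It is *critical* for $q'$ if some output of $q'$ occurs only there, and some join variable of $q'$ occurs only there. The set $V_t(q,q')$ of *toggled* variables consists of the non-join variables of $q$ in critical positions of $q'$.

**Theorem 2.2** ([13], Section 3 and its proofs). *There is an explicit list of $2^{|V_t(q,q')|}$ null sets of $q$ with the following property. If a witness $q'\to q$ is given for each of them, then these witnesses include an $N$-witness for every null set $N$ of $q$.*

**The Two Problems.** Let
$$\mathsf{tog}(q)=\min\{\,|V_t(p,q)| : p\equiv_\perp q\,\}.$$
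Then $2^{\mathsf{tog}(q)}$ is the size of the smallest family that rewriting $q$ can obtain from Theorem 2.2, against any $q'$ with the same critical positions as $q$.

Given $q$ and $k$, the problem **Min-Toggles** asks whether $\mathsf{tog}(q)\le k$. The problem **Min-Atoms** asks whether $q$ is equivalent to a query $p$ of the same class and schema with $|p|\le k$.

## 3 Queries with One Output

**Example 3.1.** Let $M(\mathit{day},\mathit{reading})$ store measurements, some of them unknown, and let $E$ relate days. Define $q_n(v_0)$ by the atoms
$$M(y_i,v_i),\ E(y_i,y_i)\quad(0\le i\le n+1),\qquad E(y_i,y_{i+1})\quad(0\le i\le n),$$
with $M(y_{n+1},v_{n+1})$ listed twice. The query returns $\perp$ when a walk of this kind leads from an unknown reading to a known one. Some single step of the walk does the same, so $q_n\equiv_\perp q_0$. The query $q_n$ has $n+1$ toggled variables and $q_0$ has one. Yet no proper sublist of $q_n$ is equivalent to it.

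Thus deleting atoms is not enough, even with one output. Two lemmas nevertheless keep the search in NP. Call a set of homomorphisms $q'\to q$ *complete* if it contains a witness for every null set of $q$.

**Lemma 3.2.** *If $q\subseteq_\perp q'$ and the queries have at most one output, then there is a complete set of at most $|\mathsf{njoin}(q)|+1$ homomorphisms. Containment of such queries is in NP.*

The proof starts with all non-join variables nulled. It repeatedly finds a witness and removes from the null set the one variable that the witness outputs.

**Lemma 3.3.** *Let $p\equiv_\perp q$, with any number of outputs and with relations of arity at most $\rho$. Let $H$ be a complete set of homomorphisms $q\to p$. Then some $p'\equiv_\perp q$ satisfies $V_t(p',q)=V_t(p,q)$ and*
$$|p'|\le(2\rho+1)\bigl(|H|\,|q|+|V_t(p,q)|\bigr).$$

We keep the atoms that $H$ uses, and add a few more so that no join variable becomes toggled.

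**Theorem 3.4.** *For $\mathsf{CQ}^\perp$ queries with at most one output, Min-Toggles and Min-Atoms are NP-complete.*

## 4 Queries with Two Outputs

Section 4.1 builds queries with a rigid part and a replaceable part. Sections 4.2 and 4.3 use them to count toggled variables.

### 4.1 Framed Queries

The schema has binary relations $M$ and $\mathrm{Next}$, and a relation $T$ of arity ten. The variables are *nodes*, *values* and *tags*.

Every node is *plain*, *soft* or *hard*. A soft or hard node $y$ has its own value $v_y$. The atom $M(y,v_y)$ is listed once if $y$ is soft, and twice if $y$ is hard.

A *label* $\lambda$ has an arity between one and four, and its own tags (one, unless stated otherwise). The $\mathrm{Next}$-atoms form one directed path through all tags. A *fact* is an expression $\lambda(\bar y)$ on nodes. Placing it in the *frame* $\varphi$, which is also a node, means adding the atom $T(t,\varphi,\bar y,\bar y,\dots)$ for each tag $t$ of $\lambda$. Here $\bar y$ is repeated cyclically to fill eight positions. The $T$-atoms and $\mathrm{Next}$-atoms form the *skeleton*.

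Fix $n,m\ge1$. The soft nodes that every framed query has are:

- $h_0$ and $h_1$, whose values are the two outputs;
- the *bits* $\mathbf 0$ and $\mathbf 1$;
- the *selector lamps* $u_{i,0},u_{i,1}$ for $i\in[n]$;
- the *input lamps* $w_{j,0},w_{j,1}$ for $j\in[m]$.

There are three frames: the plain nodes $\mu$ and $\tau$, and the hard node $\Omega$.

A *probe* $P$ is a set of facts on new nodes, with pairwise distinct labels. Its facts are of two kinds, and they determine a set $B$ of facts called the *table*.

- A *constraint* $\lambda(\bar y)$ comes with a Boolean relation. The table contains $\lambda(\bar b)$ for every tuple of bits in that relation.
- A *reader* $\lambda(y,z)$ has a hard node $z$ that occurs in no other probe fact. It comes with a *wiring*, a set of pairs $(b,\ell)$ in which $b$ is a bit and $\ell$ is a lamp, $h_0$ or $h_1$. The table contains $\lambda(b,\ell)$ for these pairs.

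The probe nodes other than these hard nodes are *Boolean nodes*, and are plain unless stated otherwise. *Input reader $j$* is the reader with wiring $\{(\mathbf0,w_{j,0}),(\mathbf1,w_{j,1})\}$.

An *extension* $X$ is a set of facts with probe labels, on the bits and further new nodes. The *framed query* $q_X(v_{h_0},v_{h_1})$ fills the frames as follows. It uses the new labels $\mathrm{out}$ and $\mathrm{pin}_y$, where $y$ ranges over the lamps, the bits, $\tau$ and $\Omega$.

| Frame | Facts labeled $\mathrm{out}$ | Other facts |
|---|---|---|
| $\mu$ | $\mathrm{out}(h_0,h_1)$ | $P$, and every $\mathrm{pin}_y(y)$ |
| $\tau$ | every $\mathrm{out}(u_{i,0},u_{i,1})$ | $B\cup X$, and every $\mathrm{pin}_y(\Omega)$ |
| $\Omega$ | every $\mathrm{out}(w_{j,0},w_{j,1})$, and $\mathrm{out}(\Omega,\Omega)$ | all facts with other labels whose arguments are lamps or $\Omega$ |

The *base* is $q_\emptyset$. The only critical position is the second column of $M$, and the non-join variables are exactly the values of the soft nodes. Given a null set, a soft node is *off* if its value is in the set, and *on* otherwise.

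We need two properties of extensions. Homomorphisms between sets of facts preserve labels.

- $X$ is *foldable* if, whenever $S$ is $\{h_0\}$, $\{h_1\}$ or $\{u_{1,\alpha_1},\dots,u_{n,\alpha_n}\}$ for some $\alpha\in\{0,1\}^n$, some homomorphism $X\to B$ fixes the bits and sends all hard nodes into $S$.
- $X$ is *adequate* if, for every $\beta\in\{0,1\}^m$, some homomorphism $P\to B\cup X$ sends soft nodes to soft nodes, and sends each hard node to a hard node or to one of the lamps $w_{j,\beta_j}$.

**Lemma 4.1.** *If $X$ is adequate and $X'$ is foldable, then $q_X\subseteq_\perp q_{X'}$.*

If an output is non-null, or every selector pair has a lamp on, then $X'$ folds into the table. Otherwise a witness can move both outputs to a pair of lamps that are off. It then sends $X'$ to $\Omega$, and has at most the probe left to satisfy. In particular, all extensions that are both foldable and adequate give equivalent queries.

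**Lemma 4.2.** *Every endomorphism $e$ of the skeleton of $q_X$ fixes the tags. If $e(\mu)=\mu$, it fixes all base nodes. If $e(\mu)=\tau$, it maps $P$ into $B\cup X$ and sends all lamps to $\Omega$. An endomorphism of the whole query also satisfies $e(v_y)=v_{e(y)}$.*

### 4.2 Toggled Variables as Cuts

Let $G$ be a loopless digraph on $\{0,1\}^n$, given by a circuit with $2n$ inputs and fan-in at most two. A set $\Gamma$ of functions $\{0,1\}^n\to\{0,1\}$ *covers* $G$ if every arc $(\sigma,\sigma')$ has some $\gamma\in\Gamma$ with $\gamma(\sigma)=0$ and $\gamma(\sigma')=1$. Let $\mathsf{cov}(G)$ be the least size of a cover. The *literals*, namely the projections $\pi_i$ and their negations, form a cover. Hence $\mathsf{cov}(G)\le2n$.

Take $m=2n$. The probe has Boolean nodes $y_i,a_i,a'_i$ for $i\in[n]$, nodes $s_i,s'_i$ for $0\le i\le n$, a node for each gate, and one *soft* Boolean node $g$. The input readers are placed on $\bar a,\bar a'$, in that order. On $y_i$ we place a reader $\mathrm{sel}_i$ with wiring
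$$\{(\mathbf0,u_{i,0}),\ (\mathbf1,u_{i,1}),\ (\mathbf0,h_0),\ (\mathbf0,h_1)\}.$$
One constraint per gate evaluates the circuit on $(\bar a,\bar a')$, with result $o$. The remaining constraints are
$$\begin{aligned}
s_0&=0, & s_i&\le s_{i-1}\vee[y_i\ne a_i], & g&\le s_n,\\
s'_0&=0, & s'_i&\le s'_{i-1}\vee[y_i\ne a'_i], & o&\le g\vee s'_n.
\end{aligned}$$
When $(\bar a,\bar a')$ is an arc, they force $g=0$ if $\bar y=\bar a$, and $g=1$ if $\bar y=\bar a'$.

Let $F$ be a set of Boolean functions on $\{0,1\}^n$ containing the constants and the literals, and let $\Gamma\subseteq F$ consist of non-constant functions. The extension $X(F,\Gamma)$ has the members of $F$ as nodes. The two constants are the bits, the members of $\Gamma$ are soft, and the rest are plain. It also has hard nodes $z_1,\dots,z_n$. Its facts are:

- $\mathrm{sel}_i(\pi_i,z_i)$ for $i\in[n]$;
- for each constraint label, all facts on $F$ that satisfy its relation at every point of $\{0,1\}^n$.

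Let $\Gamma_0$ be the set of literals and $F_0=\Gamma_0\cup\{\mathbf0,\mathbf1\}$. The query $q_G=q_{X(F_0,\Gamma_0)}$ is computable from the circuit in polynomial time. Its base has $6n+5$ soft nodes, and its extension has $2n$ more.

**Theorem 4.3.** $\mathsf{tog}(q_G)=6n+5+\mathsf{cov}(G)$.

For the upper bound, we replace the literals by an optimal cover and apply Lemma 4.1. For the lower bound, an equivalent query $p$ must map into $q_G$ for every setting $\alpha$ of the selector lamps. Following a toggled variable of $p$ through these maps gives a Boolean function of $\alpha$. For each arc we then choose a null set of $p$ whose witness must use a function that covers the arc.

**Theorem 4.4.** *Min-Toggles is NEXPTIME-complete. Hardness holds for queries with two outputs over a fixed schema.*

A symmetric graph has a cover of size at most three exactly when it is 3-colorable, and succinct 3-colorability is NEXPTIME-complete [11]. Membership follows from Theorem 2.2 and Lemma 3.3.

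### 4.3 The Price in Query Size

Lemma 3.3 allows an optimal rewriting to have exponential size. This cannot be avoided.

**Theorem 4.5.** *For every even $n\ge2$ there is a query $q$ with two outputs and size polynomial in $n$ such that $|V_t(q,q)|=8n+5$ and $\mathsf{tog}(q)=6n+6$. For $1\le k\le2n$, every $p\equiv_\perp q$ with $|V_t(p,q)|=6n+5+k$ has at least $2^{n/(2k)}-1$ variables.*

We let $G$ separate the strings with two equal halves from all others. The images in $p$ of the chain $s_0,\dots,s_n$ behave like runs of an automaton, and their midpoints must together determine the first half of the string.

## 5 Minimizing Atoms with Nulls and Comparisons

Comparisons can simulate nulls. For $q\in\mathsf{CQ}^\perp$, let $q^+$ add $0<x$ for every join variable $x$, and $0\le x$ for every other variable. The number $0$ then plays the part of $\perp$.

**Lemma 5.1.** *If $p\equiv_\perp q$, then $p^+$ and $q^+$ are equivalent on all databases, with or without nulls.*

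**Theorem 5.2.** *Min-Atoms is $\Sigma_3^p$-complete for each of $\mathsf{CQ}^\perp$, $\mathsf{CQ}^{\mathsf{vc}}$, $\mathsf{CQ}^{\mathsf{cmp}}$ and $\mathsf{CQ}^{\mathsf{cmp},\perp}$. Hardness holds with two outputs over a fixed schema. For the last three classes, it holds for inputs whose comparisons all have the form $0<x$ or $0\le x$.*

One reduction serves all four classes. Given a sentence $\exists\bar y\,\forall\bar a\,\exists\bar s\;C$, the probe checks $C$ and reads $\bar a$ from the input lamps. The extension has two facts for each $y_i$, one permitting each truth value. If the sentence is true, half of these facts already form an adequate extension. Conversely, Lemma 4.2 forces every equivalent query to contain the base, even if it uses comparisons between variables. The remaining budget pays for only one truth value of each $y_i$, and that choice must work for every $\bar a$.

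**Corollary 5.3.** *Equivalence of $\mathsf{CQ}^\perp$ queries is in NP with at most one output, and $\Pi_2^p$-complete with two.*

The usual reduction from containment, which compares $q$ with $q\wedge q'$, does not give this hardness. The conjunction turns the outputs into join variables.

## 6 Related Work

*Containment with nulls* was studied by Farré et al. [7], who proved NP-completeness for Boolean queries and $\Pi_2^p$-completeness in general. Toggled variables are due to Sternbach and Cohen [13], whose families are built from the queries as given. Lemma 3.2 is a Horn-style propagation argument. Similar reasoning gives NP bounds for containing queries with closed semi-interval comparisons, all but one of which point in the same direction [1, 2].

*Minimization with comparisons* goes back to Klug [9], who gave an algorithm that guesses a query and tests equivalence. Theorem 5.2 shows that the resulting $\Sigma_3^p$ bound is tight. We know of no earlier matching lower bound. Amsterdamer et al. [3] showed that minimal queries with disequalities need not be unique.

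*Non-redundant queries that are not minimal* also occur among tree patterns, where minimization is $\Sigma_2^p$-complete [6], and among conjunctive regular path queries [8]. Both languages have a form of recursion. Example 3.1 uses only joins and nulls.

Our *techniques* borrow from several places. Powers of a structure, here the Boolean functions in an extension, underlie the NEXPTIME lower bounds of Willard [15] and of ten Cate and Dalmau [4]. The relation between $\mathsf{cov}$ and the chromatic number is known from arc colorings [12]. Theorem 4.5 adapts the standard fooling-set argument for equality.

## 7 Conclusion

Rewriting can shrink the test family for nulls exponentially. Deciding how far it can go is NP-complete with one output and NEXPTIME-complete with two. The second output also raises the minimization of atoms from NP to $\Sigma_3^p$, and the latter bound is tight for comparisons as well.

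Three questions remain. Our upper bound for Min-Toggles uses the critical positions of $q$. If they come from an arbitrary second query, we prove only the lower bound. We have also not optimized the families that [13] builds for comparisons. Finally, our reduction needs outputs, so it leaves open the minimization of Boolean queries with comparisons.

## A Full Proofs

### A.1 Proofs for Section 3

A homomorphism that preserves the outputs and sends join variables to join variables is a witness for every null set. We call it *universal*.

**Details of Example 3.1.** Fixing $y_0,v_0$ and sending all other $y_i,v_i$ to $y_1,v_1$ is a universal homomorphism $q_n\to q_0$.

Conversely, let $N$ be a null set of $q_n$. If $v_0\notin N$, map all of $q_0$ to $y_0,v_0$. Otherwise take the largest $i$ with $v_i\in N$, and shift the indices of $q_0$ by $i$. In both cases we obtain an $N$-witness.

Now let $p$ be an equivalent sublist of $q_n$, and let $0\le i\le n$. Null those of $v_0,\dots,v_i$ that occur in $p$. A witness maps $y_0,\dots,y_{n+1}$ to a walk from an index at most $i$ to an index above $i$. It therefore uses $E(y_i,y_{i+1})$, and the loops and $M$-atoms at both ends of this edge. The repeated atom is needed too, since otherwise every $v_i$ could be nulled. ∎

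**Proof of Lemma 3.2.** Let $f_0$ be a witness for the set of all non-join variables other than the output. It is a witness for every null set that contains no output. This finishes the case where $q$ has no output, or its output is a join variable.

Otherwise let $x$ and $x'$ be the outputs of $q$ and $q'$, and set $N_1=\mathsf{njoin}(q)$. As long as $x\in N_i$, choose an $N_i$-witness $f_i$ and put $N_{i+1}=N_i\setminus\{f_i(x')\}$. Every step removes a variable.

Let $N$ be a null set containing $x$, and let $i$ be the last index with $N\subseteq N_i$. Then $f_i$ is defined and $f_i(x')\in N$. Also, $f_i$ maps no join variable into $N_i\supseteq N$. So $f_i$ is an $N$-witness.

This argument applies to any sequence built in this way. Such a sequence can be checked in polynomial time, so it is an NP certificate. ∎

**Proof of Lemma 3.3.** Let $S_0$ consist of the atoms of $p$ used by $H$ and those containing a toggled variable. For each join variable of $p$ that occurs exactly once in $S_0$, select one further entry of the list of $p$ that contains it. Let $p'$ consist of $S_0$, the selected atoms, and a copy of each selected atom in which the non-join variables of $p$ are replaced by fresh variables. Give $p'$ the outputs of $p$. They occur in $S_0$, because $H$ contains an $\emptyset$-witness. The size bound is immediate.

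A variable common to $p$ and $p'$ is a join variable in both or in neither. The selected atoms contain no toggled variables, so no fresh variable is in a critical position. Hence $V_t(p',q)=V_t(p,q)$.

Undoing the renaming is a universal homomorphism $p'\to p$, so $q\subseteq_\perp p\subseteq_\perp p'$. If $N$ is a null set of $p'$, a member of $H$ that witnesses $N\cap\mathsf{njoin}(p)$ is an $N$-witness into $p'$. So $p'\subseteq_\perp q$. ∎

**Proof of Theorem 3.4.** *Membership.* For Min-Atoms we may assume $k<|q|$. Guess $p$ and the two certificates of Lemma 3.2.

For Min-Toggles we may assume $k<|V_t(q,q)|$. Then $q$ has an output, which occurs only in a critical position. Let $p$ be a solution, and apply the proof of Lemma 3.2 to $p\subseteq_\perp q$. Every variable removed there is toggled, so the complete set has at most $k+1$ members. Lemma 3.3 gives a solution of polynomial size, which we guess together with its certificates.

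*Hardness.* Take a loopless graph without isolated vertices, add a disjoint triangle, and write every edge as two $E$-atoms.

For Min-Atoms, let $q$ be the resulting Boolean query. If the graph is 3-colorable, there are universal homomorphisms in both directions between $q$ and its triangle, which has six atoms. Conversely, an equivalent $p$ maps to $q$, so it has no loop. It therefore contains an injective image of the triangle. If $|p|\le6$, it contains nothing else, and a homomorphism $q\to p$ is a 3-coloring.

For Min-Toggles, add $M(a,v_a)$ for each vertex $a$. Also add $M(o,x),M(z,y),M(z,y)$ on new variables, with output $x$. If the graph is 3-colorable, dropping the vertices outside the triangle gives an equivalent query with four toggled variables.

Conversely, let $p\equiv_\perp q$ have at most four toggled variables. Let $\iota\colon q\to p$ be an $\emptyset$-witness, and let $r\colon p\to q$ be a witness for the set of all $v_a$. The output $\iota(x)$ is toggled, since $p$ can return $\perp$, and $r\iota(x)=x$. For each vertex $a$, the image $r\iota(a)$ is a vertex and $r\iota(v_a)=v_{r\iota(a)}$. So $\iota(v_a)$ is toggled and differs from the output. Adjacent vertices have different images under $r\iota$. Hence $a\mapsto\iota(v_a)$ is a proper coloring with at most three colors. ∎

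### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Fix a null set of $q_X$. We define a witness on the nodes of $q_{X'}$. Tags are fixed, and values follow their nodes.

*Case 1: some $h_b$ is on, or every selector pair has a lamp on.* One of the sets $S$ in the definition of foldability consists of nodes that are on. Fix the base and fold $X'$ accordingly. The outputs are preserved, and no hard node is sent to a node that is off.

In the remaining cases, $h_0$, $h_1$ and both lamps of some selector pair $i$ are off.

*Case 2: both lamps of some input pair $j$ are off.* Send $h_b$ to $w_{j,b}$ and every other node to $\Omega$. The frame $\Omega$ contains the images of all facts. Both outputs go to nulled values, and all hard nodes go to $\Omega$.

*Case 3: for some $\beta$, all lamps $w_{j,\beta_j}$ are on.* Send $h_b$ to $u_{i,b}$ and $\mu$ to $\tau$. Map the probe by adequacy of $X$ for $\beta$, and send every other node to $\Omega$. The facts of frame $\mu$ go to facts of frame $\tau$, and all other facts go to facts of frame $\Omega$. Both outputs go to nulled values, and no hard node goes to a node that is off. ∎

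For adequate $X=X'$ and any $\beta$, the map of Case 3, with $i=1$, is an endomorphism of $q_X$. We denote it by $e_\beta$.

**Proof of Lemma 4.2.** The only endomorphism of a finite directed path is the identity. So $e$ fixes the tags and preserves labels. Frame $\mu$ has one fact per label, and these facts mention every base node other than $\mu$. This proves the claim for $e(\mu)=\mu$. The claim for $e(\mu)=\tau$ follows from the list of facts in frame $\tau$. Finally, a node is the first argument of at most one distinct $M$-atom. ∎

**Proof of Theorem 4.3, upper bound.** Every $X(F,\Gamma)$ is foldable. For $S=\{u_{1,\alpha_1},\dots,u_{n,\alpha_n}\}$, evaluate all functions at $\alpha$ and send $z_i$ to $u_{i,\alpha_i}$. For $S=\{h_b\}$, evaluate at $0^n$ and send every $z_i$ to $h_b$.

For adequacy, let $\beta=(\sigma,\sigma')$. Send the reader on $y_i$ to $\mathrm{sel}_i(\pi_i,z_i)$, and input reader $j$ to the table fact on $(\beta_j,w_{j,\beta_j})$. Send the gates to their truth values. If $(\sigma,\sigma')$ is not an arc, send $g$ and all $s_i,s'_i$ to $\mathbf0$. If it is an arc, we treat two extensions.

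- In $X(F_0,\Gamma_0)$, choose $l$ with $\sigma_l\ne\sigma'_l$, and let $\gamma$ be the literal $\alpha\mapsto[\alpha_l\ne\sigma_l]$. Send $g$ to $\gamma$. For $i<l$, send $s_i$ and $s'_i$ to $\mathbf0$. For $i\ge l$, send $s_i$ to $\gamma$ and $s'_i$ to $\neg\gamma$.
- Let $F$ contain all functions and let $\Gamma$ be a minimum cover. Send $g$ to a member of $\Gamma$ that covers the arc. Send $s_i$ to the function that is $1$ exactly when its argument differs from $\sigma$ in one of the first $i$ places. Treat $s'_i$ likewise with $\sigma'$.

In each case all constraints hold pointwise, so both extensions are adequate. By Lemma 4.1 they give equivalent queries. The second has $6n+5+\mathsf{cov}(G)$ toggled variables. ∎

For the lower bound, fix $p\equiv_\perp q=q_G$ and an $\emptyset$-witness $\iota\colon q\to p$. We use the following null sets of $q$.

- In $N_*$, all soft nodes are off except $h_0$ and $h_1$.
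- In $N_\alpha$, for $\alpha\in\{0,1\}^n$, all soft nodes are off except the lamps $u_{i,\alpha_i}$ and $w_{j,0}$.

Choose witnesses $r_*,r_\alpha\colon p\to q$ for these sets, and call them the *views*. A variable that some view sends into its null set is a non-join variable of $p$.

For every view $r$, the endomorphism $r\iota$ fixes the base. Indeed, $r_*\iota$ fixes the outputs, and $r_\alpha\iota$ sends $h_0,h_1$ to nodes that are off in $N_\alpha$. In both cases, the only possible image of $\mathrm{out}(h_0,h_1)$ is itself, so Lemma 4.2 applies.

Every soft base node $y$ is off in some view. The variables $\iota(v_y)$ are therefore $6n+5$ distinct toggled variables of $p$, and all views agree on them. Let $Z$ be the set of the remaining toggled variables.

For a toggled variable $x$ of $p$, define a Boolean function by
$$\gamma_x(\alpha)=\begin{cases}\gamma(\alpha)&\text{if }r_\alpha(x)=v_\gamma\text{ for some }\gamma\in F_0,\\ 0&\text{otherwise.}\end{cases}$$
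If $x\notin Z$, this function is constant.

**Lemma A.1.** *Suppose $|Z|<3n$. For every arc $(\sigma,\sigma')$ there is a homomorphism $f\colon q\to p$ such that:*

1. *For each $\alpha$, the map $r_\alpha f$ sends the Boolean nodes into $F_0$. Evaluating their images at $\alpha$ solves the constraints, with $\bar y=\alpha$, $\bar a=\sigma$ and $\bar a'=\sigma'$.*
2. *The variable $x=f(v_g)$ lies in $Z$, and $\gamma_x(\alpha)$ is the value of $g$ in this solution. In particular, $\gamma_x(\sigma)=0$ and $\gamma_x(\sigma')=1$.*

**Proof.** Put $\beta=(\sigma,\sigma')$. Let $U$ be the set of values of $h_0$, $h_1$, the selector lamps and $z_1,\dots,z_n$. Let $W_j$ be the set of values of $w_{j,0}$ and $w_{j,1}$. Define a null set $N$ of $p$ by including a non-join variable when

- (a) every view sends it into $U$; or
- (b) for some $j$, every view sends it into $W_j$, and some view sends it to the value of $w_{j,1-\beta_j}$.

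Both outputs of $p$ lie in $N$. We also note:

($\dagger$) A variable that every view sends to the value of $w_{j,\beta_j}$ is not in $N$.

Let $f\colon q\to p$ be an $N$-witness. Then $f(v_{h_0})$ and $f(v_{h_1})$ lie in $N$.

*Step 1: $rf(\mu)\in\{\mu,\tau\}$ for every view $r$.* Suppose that $f(v_{h_0})$ satisfies (b) for $j$. Since $rf$ preserves the label $\mathrm{out}$, it sends $(h_0,h_1)$ to $(w_{j,0},w_{j,1})$ for every view $r$. Then ($\dagger$) gives $f(v_{h_{\beta_j}})\notin N$, a contradiction. So $f(v_{h_0})$ satisfies (a), which excludes the $\mathrm{out}$-facts of frame $\Omega$.

*Step 2: all views agree on $f(\mu)$.* Suppose that $rf(\mu)=\mu$ and $r'f(\mu)=\tau$. At least $3n$ lamps $\ell$ are off in the null set of $r$. For each of them, Lemma 4.2 gives $rf(v_\ell)=v_\ell$ and $r'f(v_\ell)=v_\Omega$. So the variables $f(v_\ell)$ are distinct and toggled, and two views disagree on each of them. Hence $|Z|\ge3n$, a contradiction.

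*Step 3: moving to frame $\tau$.* We arrange that

($\ddagger$) $rf(\mu)=\tau$ for every view $r$, and $f(v_z)\notin N$ for every hard probe node $z$.

If the common frame of Step 2 is $\tau$, this already holds. Otherwise every $rf$ fixes the base, and we replace $f$ by $fe_\beta$. The first condition then holds because $e_\beta(\mu)=\tau$. For the second, $e_\beta(z)$ is either a hard node or a lamp $w_{j,\beta_j}$. In the first case $f$ sends its value outside $N$, because $f$ is an $N$-witness. In the second case it does so by ($\dagger$).

From now on we use only ($\ddagger$). By Lemma 4.2, every $rf$ maps the probe into $B\cup X(F_0,\Gamma_0)$. Thus the Boolean nodes go into $F_0$, and their images satisfy the constraints pointwise.

*Step 4: the input readers.* Let $z$ be the hard node of input reader $j$. Every view sends $f(v_z)$ into $W_j$. Since $W_j\subseteq N_*$, this variable is non-join. It is not in $N$, so by (b) every view sends it to the value of $w_{j,\beta_j}$. The Boolean node of the reader is therefore sent to the bit $\beta_j$.

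*Step 5: the selector readers.* Let $z$ be the hard node of the reader on $y_i$. Every view sends $f(v_z)$ into $U$. This variable is not in $N$, so by (a) it is a join variable of $p$. Hence $r_\alpha f(z)$ is not off in $N_\alpha$, and it must be $u_{i,\alpha_i}$ or $z_i$. Accordingly, $r_\alpha f(y_i)$ is the bit $\alpha_i$ or the function $\pi_i$. Both evaluate to $\alpha_i$ at $\alpha$. This proves (1).

*Step 6: the node $g$.* All nodes of $F_0$ are off in $N_*$, so $x=f(v_g)$ is toggled. Since $r_\alpha(x)$ is the value of the node $r_\alpha f(g)$, the bit $\gamma_x(\alpha)$ is the value of $g$ in the solution for $\alpha$. The constraints give $\gamma_x(\sigma)=0$ and $\gamma_x(\sigma')=1$. So $\gamma_x$ is not constant, and $x\in Z$. ∎

**Proof of Theorem 4.3, lower bound.** If $|Z|\ge3n$, then $|Z|\ge\mathsf{cov}(G)$. Otherwise Lemma A.1 shows that $\{\gamma_x:x\in Z\}$ covers $G$. In both cases, $|V_t(p,q)|=6n+5+|Z|\ge6n+5+\mathsf{cov}(G)$. ∎

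**Proof of Theorem 4.4.** *Membership.* We may assume $k<|V_t(q,q)|$. If a solution exists, Theorem 2.2 and Lemma 3.3 give one, say $p$, with at most $(2\rho+1)(2^k|q|+k)$ atoms. Guess $p$. Guess witnesses $q\to p$ for the at most $2^k$ null sets of Theorem 2.2, and witnesses $p\to q$ for all null sets of $q$. All guesses can be written down and checked in exponential time.

*Hardness.* Deciding whether an undirected loopless graph on $\{0,1\}^n$, given by a circuit, is 3-colorable is NEXPTIME-complete [11]. View such a graph $G$ as a symmetric digraph.

If $G$ is 3-colorable, the indicator functions of the color classes cover it. Conversely, let $\gamma_1,\gamma_2,\gamma_3$ cover $G$. Adjacent vertices $\sigma$ then have incomparable sets $\{i:\gamma_i(\sigma)=1\}$. The subsets of $\{1,2,3\}$ split into the three chains
$$\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\},\qquad\{2\}\subset\{2,3\},\qquad\{3\}\subset\{1,3\},$$
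and coloring each vertex by its chain is proper. By Theorem 4.3, $G$ is 3-colorable if and only if $\mathsf{tog}(q_G)\le6n+8$. ∎

**Proof of Theorem 4.5.** Let $G$ have an arc from every string $\xi\xi$, with $\xi\in\{0,1\}^{n/2}$, to every string not of this form. Then $\mathsf{cov}(G)=1$, so $q=q_G$ has the stated counts. Given $p$, we have $|Z|=k<3n$. Fix a homomorphism from Lemma A.1 for every arc.

Let $\xi\in\{0,1\}^{n/2}$ and $x\in Z$. If the homomorphism of some arc leaving $\xi\xi$ sends $v_g$ to $x$, choose one such homomorphism $f_{\xi,x}$ and put $c_\xi(x)=f_{\xi,x}(s_{n/2})$. Otherwise put $c_\xi(x)=*$. We show that the maps $c_\xi$ are pairwise distinct.

Suppose that $c_\xi=c_{\xi'}$ with $\xi\ne\xi'$, and let $\alpha=\xi'\xi$. The arc $(\xi\xi,\alpha)$ gives an $x\in Z$ with $\gamma_x(\alpha)=1$ and $c_\xi(x)\ne*$. So both $f_{\xi,x}$ and $f_{\xi',x}$ exist. Consider their solutions for $\alpha$.

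In the solution of $f_{\xi',x}$, the strings $\bar y=\xi'\xi$ and $\bar a=\xi'\xi'$ agree on the first half, so $s_{n/2}=0$. The two homomorphisms agree on $s_{n/2}$, so $s_{n/2}=0$ also in the solution of $f_{\xi,x}$. There $\bar y$ and $\bar a=\xi\xi$ agree on the second half. This gives $s_n=0$ and $g=0$, contradicting $\gamma_x(\alpha)=1$.

Hence, if $p$ has $V$ variables, then $(V+1)^k\ge2^{n/2}$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** Given $D$, delete all tuples containing $\perp$ or a negative number, and then replace $0$ by $\perp$. Call the result $D'$. For every $\mathsf{CQ}^\perp$ query $q$, the same replacement is a bijection from the satisfying valuations of $q^+$ over $D$ to those of $q$ over $D'$. ∎

**Proof of Theorem 5.2.** *Membership.* We may assume $k<|q|$. A candidate $p$ needs only polynomially many comparisons, including at most two bounds per variable. An order automorphism of $\mathbb Q$ that fixes the constants of $q$ moves those of $p$ to rationals of polynomial length, and preserves equivalence with $q$. So $p$ can be guessed in polynomial time.

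Equivalence is in $\Pi_2^p$ for all four classes. Indeed, a counterexample can be taken to be the image of a satisfying valuation, and only its null pattern and its order type relative to the constants matter.

*The reduction.* Truth of sentences
$$\Phi=\exists y_1\dots y_d\ \forall a_1\dots a_m\ \exists\bar s\ \,C,$$
with $C$ in 3CNF, is $\Sigma_3^p$-complete [14]. We may assume that $d,m\ge1$ and that every variable occurs in a clause.

Take $n=1$. The probe has a Boolean node for each variable, a constraint for each clause, and input reader $j$ on $a_j$. On $y_i$ it has a *choice reader* $\mathrm{ch}_i$ with wiring
$$\{\mathbf0,\mathbf1\}\times\{h_0,h_1,u_{1,0},u_{1,1}\}.$$
For nonempty $\Lambda\subseteq[d]\times\{0,1\}$, the extension $X(\Lambda)$ has one hard node $z^*$ and the facts $\mathrm{ch}_i(b,z^*)$ for $(i,b)\in\Lambda$. It is foldable. Let $q$ be the framed query for $\Lambda=[d]\times\{0,1\}$.

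Let $c$ be one more than the number of $M$-atoms of $q$. This number does not depend on the tags. Give each choice label $c$ tags, and every other label $(d+1)c$ tags. If the skeleton of the base has $K_0$ atoms, set
$$K=K_0+dc+(c-1).$$

Suppose that $\Phi$ is true, and let $\Lambda$ record a successful assignment to $\bar y$. Then $X(\Lambda)$ is adequate, and so is the full extension. By Lemma 4.1, $q\equiv_\perp q_{X(\Lambda)}$, and the latter query has $K$ atoms. By Lemma 5.1, $q^+$ has an equivalent query with $K$ atoms in each of the other three classes.

For the converse, let $p\in\mathsf{CQ}^{\mathsf{cmp}}$ be equivalent to $q^+$ over ordinary databases, with $|p|\le K$. We show that $\Phi$ is true. By Lemma 5.1, this covers all four classes. For an assignment $\theta$, we write $\theta(q)$ for the database of the images of the relational atoms of $q$.

*Step 1: $p$ contains the base.* Merge the variables of $p$ that its comparisons force to be equal. The solutions of its comparisons then form a nonempty convex set that lies in no hyperplane $x=x'$. So there is an injective solution $\eta$. Evaluating $q^+$ over $\eta(p)$ gives a homomorphism $\iota\colon q\to p$ that preserves the outputs. Likewise, an injective positive assignment to $q$ gives a homomorphism $r\colon p\to q$ that preserves the outputs. By Lemma 4.2, $r\iota$ fixes the base.

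Call a $T$-atom of $p$ *extra* if it is not the $\iota$-image of a base atom. There are at most $K-K_0<(d+1)c$ extra atoms. Define the tag of a $T$-atom of $p$ to be the tag of its $r$-image. Every homomorphism $f\colon q\to p$ preserves tags in this sense, because $rf$ fixes them. Each label other than a choice label has a tag carried by no extra atom. Therefore:

(A) If a fact of $q$ does not have a choice label, then every homomorphism $q\to p$ sends its frame and arguments to the $\iota$-images of the frame and arguments of a base fact with the same label.

Let $\Lambda_p$ contain $(i,b)$ when at least $c$ extra atoms are sent by $r$ to atoms of facts $\mathrm{ch}_i(b,\cdot)$ in frame $\tau$. Then $|\Lambda_p|\le d$.

*Step 2: a test for each $\beta$.* Fix $\beta\in\{0,1\}^m$, and let
$$O=\{h_0,h_1,u_{1,0},u_{1,1}\}\cup\{w_{j,1-\beta_j}:j\in[m]\}.$$
Let $\theta_1$ assign $0$ to the values of $h_0$ and $h_1$. Let $\theta_2$ assign $0$ to the values of the other nodes of $O$. Each assigns distinct positive numbers to all its remaining variables. For $l=1,2$, choose a satisfying valuation $\nu_l$ of $p$ over $\theta_l(q)$ with output $(\theta_l(v_{h_0}),\theta_l(v_{h_1}))$.

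Since $\theta_l$ is injective on nodes and tags, $\theta_l^{-1}\nu_l\iota$ defines an endomorphism of the skeleton. It sends $h_0$ to $h_0$ or $h_1$, because no other node has the value $\theta_l(v_{h_0})$. So it fixes the fact $\mathrm{out}(h_0,h_1)$ and its frame $\mu$. By Lemma 4.2, it fixes all base nodes. Consequently, $\nu_l(x)=\theta_l(v_y)$ whenever $p$ has an atom $M(\iota(y),x)$ with $y$ a soft or hard base node.

The pointwise minimum $\nu=\min(\nu_1,\nu_2)$ is non-negative. It satisfies the comparisons of $p$, since taking minima preserves both $<$ and $\le$. Let $N$ be its set of zeros. Then $N$ contains the outputs, and:

(B) If $M(\iota(y),x)$ is an atom of $p$ and $y$ is a soft or hard base node, then $x\in N$ if and only if $y\in O$.

Put $\nu'=0$ on $N$, and $\nu'=(1-\delta)\nu+\delta\eta$ elsewhere, for a small rational $\delta>0$. Terms with different $\nu$-values keep their order. Terms with value $0$ keep that value. Terms with the same nonzero $\nu$-value are ordered as under $\eta$. Thus $\nu'$ satisfies the comparisons of $p$, and it is positive and injective outside $N$.

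Now $p$ returns $(0,0)$ over $\nu'(p)$, so $q^+$ does too. Its valuation gives positive numbers to the join variables of $q$, and these have unique preimages under $\nu'$. Every other variable of $q$ occurs once. The valuation therefore lifts to a homomorphism $f\colon q\to p$ that sends the outputs into $N$ and the join variables outside $N$.

*Step 3: choices cost atoms.* We claim:

(C) Let $\mathrm{ch}_i(y,z)$ be a fact of $q$ in frame $\varphi$, with $z$ hard. If $f(\varphi)=\iota(\tau)$ and $f(y)=\iota(b)$ for a bit $b$, then $(i,b)\in\Lambda_p$.

The $c$ atoms of this fact have distinct $f$-images, which $r$ sends to atoms of facts $\mathrm{ch}_i(b,\cdot)$ in frame $\tau$. Suppose one of these images is not extra. Then $f(z)=\iota(\ell)$ for some $\ell\in\{h_0,h_1,u_{1,0},u_{1,1}\}$. By (B), $f(v_z)\in N$, although $v_z$ is a join variable. So all $c$ images are extra, which proves (C).

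*Step 4: reading off an assignment.* By (A), $f$ sends $\mathrm{out}(h_0,h_1)$ to the $\iota$-image of an $\mathrm{out}$-fact. By (B), both arguments of that fact lie in $O$. Hence $f(\mu)$ is $\iota(\mu)$ or $\iota(\tau)$.

Suppose that $f(\mu)=\iota(\mu)$. Applying (A) to the pins shows that $f$ agrees with $\iota$ on $\tau$ and on the bits. Applying (C) to the extension of $q$ gives $|\Lambda_p|=2d$, a contradiction.

So $f(\mu)=\iota(\tau)$. By (A), the clauses and the input readers go to $\iota$-images of table facts. Thus $f$ defines a truth assignment satisfying $C$. By (B), the hard node of input reader $j$ goes to $\iota(w_{j,\beta_j})$, so this assignment has $\bar a=\beta$. By (C), if it gives $y_i$ the value $b$, then $(i,b)\in\Lambda_p$.

Hence $\Lambda_p$ contains a pair for every $i\in[d]$, and exactly one, since $|\Lambda_p|\le d$. The set $\Lambda_p$ was defined before $\beta$ was chosen. So the same assignment to $\bar y$ works for every $\beta$, and $\Phi$ is true. ∎

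**Proof of Corollary 5.3.** The upper bounds follow from Lemma 3.2 and Theorem 2.1. For hardness, take a sentence $\forall\bar a\,\exists\bar s\;C$ with $C$ in 3CNF, whose truth is $\Pi_2^p$-complete [14]. Add a dummy outer variable $y_1$ and the clause $y_1\vee\neg y_1$, and apply the preceding reduction. If the sentence is true, then $q\equiv_\perp q_{X(\{(1,0)\})}$ by Lemma 4.1. Conversely, if these two queries are equivalent, then $q$ has an equivalent query with $K$ atoms, so the sentence is true. ∎
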